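# Tail behavior of truncated one-step estimators: a short proof, with a correction for M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jurečková (2012) bounded the tail behavior of a truncated k-step estimator of location by that of the initial estimator, for error distributions whose log-tail is asymptotically unaffected by shifts. We derive this theorem from one inclusion of events. The proof gives equality of the lower limits and of the upper limits, and it covers linear regression. We also show that the lower bound for regression M-estimators in the same paper is false as stated. We prove that bound for Huber-type criteria under slowly varying log-tails, and for criteria of logarithmic growth under algebraic tails, with the criterion vanishing at zero in both cases.

**Keywords:** breakdown point, M-estimator, one-step estimator, tail behavior

## 1. Introduction

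Let the observations follow the linear model

$$Y_i=\mathbf x_i^\top\beta+U_i,\qquad i=1,\dots,n. \tag{1.1}$$

The fixed $n\times p$ matrix $\mathbf X$ with rows $\mathbf x_i^\top$ has rank $p$. The errors are i.i.d. with a continuous symmetric distribution function $F$, $0<F<1$. The location model is the case $p=1$, $x_i=1$.

For fixed $n$, one can judge an estimator of $\beta$ by comparing the decay of its tails with that of $F$. This criterion was introduced in [2] for location and extended in [1] to regression. Jurečková [3] applied it to Newton–Raphson iterations whose steps are truncated as in [5]; the subject is revisited in [4]. The main result of [3], announced in its abstract and stated as its Theorem 3.2, is that the initial estimator governs the tail behavior of every such iterate in the location model, under condition (2.2) below.

We prove that theorem in a stronger form in Section 3. The only proof known to us, that of [3], treats the two bounds separately, splits a tail event into three parts and passes to the limit in an auxiliary parameter. Ours uses one inclusion of events and symmetry. It needs nothing from Section 2 beyond (2.1) and (2.2).

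The other theorem proved in [3], its Theorem 2.2, is a lower bound for regression M-estimators. It cannot be proved in its stated generality: Section 2 gives counterexamples, among them the $L_1$- and Huber estimators under normal errors. We then give short proofs of corrected versions, under additional hypotheses on the criterion and on the tails.

## 2. Tail behavior of M-estimators

Put $G(a)=-\ln(1-F(a))$. The tail behavior of an estimator $\mathbf T_n$ is measured by

$$B(a,\mathbf T_n)=\frac{-\ln P_\beta\{N(\mathbf T_n-\beta)>a\}}{G(a)}\in[0,\infty]. \tag{2.1}$$

The choice $N(\mathbf b)=\max_i|\mathbf x_i^\top\mathbf b|$ gives the regression measure of [1], and $N(b)=b$ gives the one-sided measure in the location model. This section uses the first choice; Section 3 covers both. Unmarked limits are taken as $a\to\infty$. The tail condition used in [1] and [3] is

$$\lim \frac{G(a+h)}{G(a)}=1\qquad\text{for every }h>0. \tag{2.2}$$

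The normal, Laplace and Student distributions satisfy it. A stronger requirement is that $G$ be *slowly varying*, which for a monotone function means $G(2a)/G(a)\to1$. This holds for *algebraic tails*, where $G(a)\sim\alpha\ln a$ with $\alpha>0$.

Let $\mathbf T_n$ be any measurable minimizer of $\sum_i\rho(Y_i-\mathbf x_i^\top\mathbf b)$. The conditions on $\rho$ in [3], taken from Mizera and Müller [6], are:

(i) $\rho$ is nonnegative, even, absolutely continuous, and nondecreasing on $[0,\infty)$;

(ii) $\rho$ is unbounded and has a bounded derivative;

(iii) $\rho(z_1+z_2)\le\rho(z_1)+\rho(z_2)+L$ for a constant $L>0$ and all $z_1,z_2\ge0$.

With $M$ ranging over the subsets of $\{1,\dots,n\}$, put

$$m_*=\min\Big\{\operatorname{card}M:\ \sum_{i\in M}\rho(\mathbf x_i^\top\mathbf b)\ge\sum_{i\notin M}\rho(\mathbf x_i^\top\mathbf b)\ \text{ for some }\mathbf b\ne\mathbf 0\Big\}. \tag{2.3}$$

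Theorem 2.2 of [3] asserts that (2.2) and (i)–(iii) imply

$$\liminf B(a,\mathbf T_n)\ge m_*. \tag{2.4}$$

The following examples, in which $\beta=0$, show that this can fail for light and for heavy tails.

**Example 2.1.** Let $\mathbf X=(2,1,1,1,1,1)^\top$, so that $N(b)=2|b|$.

For $\rho(z)=|z|$ we have $m_*=3$. If $U_1>a$ and $U_2,U_3>a/2$, the convex objective has slope at most $-4+3<0$ at $b=a/2$, so $T_n>a/2$. Therefore

$$B(a,T_n)\le1+2\,G(a/2)/G(a). \tag{2.5}$$

The right side tends to $3/2$ for normal errors and to $2$ for Laplace errors.

For Huber's function, equal to $z^2/2$ for $|z|\le1$ and to $|z|-1/2$ otherwise, we have $\rho(2b)\le4\rho(b)<5\rho(b)$ for $b\neq0$. Hence $m_*\ge2$. If $U_2,\dots,U_5>a/2+1$, the slope at $a/2$ is again at most $-4+3$. Thus $B(a,T_n)\le4G(a/2+1)/G(a)$, and this bound tends to $1$ for normal errors.

**Example 2.2.** In the location model with $n=5$, take $\rho(z)=\ln\ln(e+|z|)$. This function vanishes at $0$, is concave on $[0,\infty)$ and satisfies (i)–(iii), and $m_*=3$. Let $F$ be Student's distribution with 4 degrees of freedom. Its density is of order $|z|^{-5}$, and $G(a)\sim4\ln a$. With $s=a^{1/8}$, the event

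$$U_1,U_2\in[2a,2a+1],\quad U_3\in[-3s,-2s],\quad U_4\in[-s,s],\quad U_5\in[2s,3s]$$

has probability of order $a^{-10}s^{-8}=a^{-11}$.

On this event, for large $a$, every $b\in[-a,a]$ is at distance at least $s/2$ from four observations. The objective at such $b$ is thus at least $4\rho(s/2)\sim4\ln\ln a$. At $b=2a$ it is at most $2\rho(1)+3\rho(3a)\sim3\ln\ln a$. Hence $|T_n|>a$, and $\limsup B(a,T_n)\le11/4<m_*$.

We turn to the positive results. Write $v_i=\mathbf x_i^\top(\mathbf T_n-\beta)$. The only property of $\mathbf T_n$ that we use is

$$\sum_i\rho(U_i-v_i)\le\sum_i\rho(U_i). \tag{2.6}$$

**Theorem 2.1.** *Let $\rho$ satisfy (i)–(iii), and let $1\le m\le n$. Suppose that, for some $\varepsilon>0$,*

$$\sum_{i\in M}\rho(\mathbf x_i^\top\mathbf b)\le\Big(\frac12-\varepsilon\Big)\sum_{i=1}^n\rho(\mathbf x_i^\top\mathbf b) \tag{2.7}$$

*whenever $\operatorname{card}M=m-1$ and $N(\mathbf b)$ is sufficiently large. Put $H(t)=-\ln P\{\rho(U_1)>t\}$ and $\delta=\varepsilon/(2n)$. Then, for large $a$,*

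$$P_\beta\{N(\mathbf T_n-\beta)>a\}\le\binom nm e^{-mH(\delta\rho(a))}. \tag{2.8}$$

*If, moreover, $H$ is slowly varying, then $\liminf B(a,\mathbf T_n)\ge m$.*

*Proof.* By (i) and (iii), $|\rho(v_i)-\rho(U_i)|\le\rho(U_i-v_i)+L$. Sum over $i$, and use (2.6) and $|s-t|=s+t-2\min(s,t)$. This gives

$$\sum_i\rho(v_i)\le2\sum_i\min\{\rho(v_i),\rho(U_i)\}+nL.$$

Let $M$ index the $m-1$ largest $|U_i|$, and let $V$ be the $m$-th largest. Bound the minimum by $\rho(v_i)$ on $M$ and by $\rho(V)$ off $M$. If $\max_i|v_i|>a$ with $a$ large, (2.7) yields

$$2\varepsilon\rho(a)\le2n\rho(V)+nL.$$

Since $\rho(a)\to\infty$, it follows that $\rho(V)>\delta\rho(a)$. Thus at least $m$ of the independent variables $\rho(U_i)$ exceed $\delta\rho(a)$, and the union bound gives (2.8). For slowly varying $H$ we have $H(\delta\rho(a))\sim H(\rho(a))\ge G(a)-\ln2$, which proves the last assertion. □

**Corollary 2.1.** *Let $\rho$ satisfy (i)–(iii), and let $G$ be slowly varying. Denote by $m_r$ the number (2.3) computed with $|z|^r$ in place of $\rho(z)$.*

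*(a) If $\rho$ is regularly varying at infinity with exponent $r>0$, then $\liminf B(a,\mathbf T_n)\ge m_r$.*

*(b) If $\rho$ is convex and $\rho(0)=0$, then $\liminf B(a,\mathbf T_n)\ge m_1\ge m_*$.*

*Proof.* (a) For $\operatorname{card}M=m_r-1$, the continuous ratio $\sum_{i\in M}|\mathbf x_i^\top\mathbf b|^r/\sum_i|\mathbf x_i^\top\mathbf b|^r$ has a maximum below $1/2$ on the compact set $\{N(\mathbf b)=1\}$. As $t\to\infty$, the monotone functions $s\mapsto\rho(ts)/\rho(t)$ converge to the continuous function $s^r$, hence uniformly on $[0,1]$. So (2.7) holds with $m=m_r$.

Choose $\kappa>0$ with $\kappa^r<\delta$. For large $a$ we have $\delta\rho(a)\ge\rho(\kappa a)$, and therefore $H(\delta\rho(a))\ge G(\kappa a)-\ln2\sim G(a)$. Now apply (2.8).

(b) On $(0,\infty)$ the ratio $\rho(z)/z$ is nondecreasing, with a finite positive limit by (ii). Thus (a) applies with $r=1$. Take $M$ and $\mathbf b$ attaining $m_1$, with $M$ indexing the largest of the numbers $z_i=|\mathbf x_i^\top\mathbf b|$. By minimality of $M$, $t=\min_{i\in M}z_i>0$. With $q=\rho(t)/t$,

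$$\sum_{i\in M}\rho(z_i)\ge q\sum_{i\in M}z_i\ge q\sum_{i\notin M}z_i\ge\sum_{i\notin M}\rho(z_i).$$

Hence $m_*\le m_1$. □

**Remark 2.1.** By (2.5) and Corollary 2.1, the $L_1$-estimator satisfies (2.4) for every design if and only if $G$ is slowly varying. The tail hypothesis of the corollary therefore cannot be weakened.

The corollary leaves out redescending estimators such as the one generated by $\rho(z)=\ln(1+z^2)$. These admit a direct argument.

**Theorem 2.2.** *Let $\rho$ satisfy (i), with $\rho(0)=0$ and $\rho(a)\sim K\ln a$, and let $G(a)\sim\alpha\ln a$, where $K,\alpha>0$. Let $d$ be the least number of nonzero coordinates of $\mathbf X\mathbf b$ over $\mathbf b\ne\mathbf 0$. Then*

$$\liminf B(a,\mathbf T_n)\ge\lceil d/2\rceil\ge m_*.$$

*Proof.* Put $m=\lceil d/2\rceil$. By compactness and homogeneity, there is $\kappa>0$ such that the $d$-th largest $|\mathbf x_i^\top\mathbf b|$ is at least $2\kappa N(\mathbf b)$ for all $\mathbf b$. If $N(\mathbf T_n-\beta)>a$, then at least $d$ indices satisfy $|U_i|>\kappa a$ or $|U_i-v_i|>\kappa a$. One of these alternatives occurs at least $m$ times, and by (2.6) either implies $\sum_i\rho(U_i)\ge m\rho(\kappa a)$.

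For $0<\lambda<\alpha/K$ we have $Ee^{\lambda\rho(U_1)}<\infty$, and Markov's inequality gives

$$P_\beta\{N(\mathbf T_n-\beta)>a\}\le\big(Ee^{\lambda\rho(U_1)}\big)^n e^{-\lambda m\rho(\kappa a)}.$$

Thus $\liminf B(a,\mathbf T_n)\ge m\lambda K/\alpha$; let $\lambda\uparrow\alpha/K$. To see that $m_*\le m$, take $\mathbf b$ such that $\mathbf X\mathbf b$ has exactly $d$ nonzero coordinates, and let $M$ index the $m$ largest in absolute value. □

**Remark 2.2.** Under algebraic tails, lower bounds for the $L_1$-estimator and for criteria close to $|z|$ are due to He et al. [1]. The proof of Theorem 2.1 condenses the comparison argument of [1], [6] and [3], and makes explicit the hypotheses it uses. The role of the exponent $r$ in the breakdown point, and the maximal breakdown point of slowly varying criteria, were found in [6]. The halving step in Theorem 2.2 is familiar from breakdown theory.

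## 3. One-step and k-step versions

Fix $0<c<\infty$ and an initial estimator $\mathbf T_n^{(0)}$. For $j=1,2,\dots$, let

$$\mathbf T_n^{(j)}=\begin{cases}\mathbf T_n^{(j-1)}+\mathbf D_n^{(j)}&\text{if }\mathbf D_n^{(j)}\text{ is defined and }\|\mathbf D_n^{(j)}\|\le c,\\[2pt] \mathbf T_n^{(j-1)}&\text{otherwise,}\end{cases} \tag{3.1}$$

where the $\mathbf D_n^{(j)}$ are arbitrary statistics. The k-step version of a location estimator, defined in (3.8) of [3], is the special case

$$D_n^{(j)}=\frac1{n\hat\gamma_n}\sum_{i=1}^n\psi\big(Y_i-T_n^{(j-1)}\big).$$

Here $\psi$ is the score function of the estimator being approximated, and $\hat\gamma_n$ estimates the normalizing constant in its asymptotic linear representation.

Theorem 3.2 of [3] states that, in this special case and for every $k\ge1$,

$$\liminf B(a,T_n^{(0)})\le\liminf B(a,T_n^{(k)})\le\limsup B(a,T_n^{(k)})\le\limsup B(a,T_n^{(0)}). \tag{3.2}$$

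It assumes (2.2), symmetry of $F$, equivariance, and an asymptotic linear representation with a bounded, odd, nondecreasing $\psi$. Of these hypotheses we use only (2.2).

### 3.1. Tail behavior of the k-step versions in location and regression

**Theorem 3.1.** *Let $F$ satisfy (2.2), let $\mathbf T_n^{(0)}$ be any estimator, and let $\mathbf T_n^{(k)}$ be given by (3.1). Then, for either choice of $N$ in (2.1) and every $k\ge1$,*

$$\liminf B(a,\mathbf T_n^{(k)})=\liminf B(a,\mathbf T_n^{(0)}),\qquad \limsup B(a,\mathbf T_n^{(k)})=\limsup B(a,\mathbf T_n^{(0)}).$$

*In particular, (3.2) holds.*

*Proof.* Put $N_j=N(\mathbf T_n^{(j)}-\beta)$ and $h=kc\max_i\|\mathbf x_i\|$. Each step has length at most $c$, so $|N_k-N_0|\le h$. Hence $\{N_k>a+h\}\subset\{N_0>a\}$, which gives

$$B(a+h,\mathbf T_n^{(k)})\ \ge\ \frac{G(a)}{G(a+h)}\,B(a,\mathbf T_n^{(0)}).$$

The fraction tends to $1$ by (2.2). The lower and upper limits for $\mathbf T_n^{(k)}$ are therefore at least the corresponding limits for $\mathbf T_n^{(0)}$. Interchanging the indices $0$ and $k$ gives the reverse inequalities. □

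**Remark 3.1.** Jurečková and Portnoy [5] used the boundedness of the step to preserve the breakdown point, and a shift by $c$ appears in [3] in the proof of the last inequality of (3.2). Our simplification is that this comparison is symmetric in the two estimators, so it proves the whole theorem.

For the first inequality of (3.2), the proof in [3] instead obtains $P_0(T_n^{(1)}>a)\le P_0(T_n^{(0)}>(1-\delta)a)$ for large $a$, and lets $\delta\downarrow0$. This limit cannot be taken at fixed $a$, because the threshold for $a$ depends on $\delta$. Letting $a\to\infty$ first does not suffice under (2.2) alone: if $G(a)=e^{\sqrt a}$ for large $a$, then (2.2) holds, but $G((1-\delta)a)/G(a)\to0$ for every $\delta\in(0,1)$. The proof above removes this step.

**Remark 3.2.** In the generality of Theorem 3.1, condition (2.2) is necessary. In the location model with the one-sided measure, take $T_n^{(0)}=Y_1$ and $D_n^{(1)}=-c$. Then $B(a,T_n^{(0)})=1$, while $B(a,T_n^{(1)})=G(a+c)/G(a)$.

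**Corollary 3.1.** *In the location model with the one-sided measure, let $F$ satisfy (2.2) and let $T_n^{(k)}$ be given by (3.1).*

*(a) If $T_n^{(0)}$ is the sample median and $n$ is odd, then $\lim B(a,T_n^{(k)})=(n+1)/2$.*

*(b) If $T_n^{(0)}$ is the sample mean, then*

$$\lim B(a,T_n^{(k)})=\begin{cases}n&\text{if }G(a)\sim ba^r,\quad b>0,\ r\ge1,\\ 1&\text{if }G(a)\sim\alpha\ln a,\quad \alpha>0.\end{cases}$$

*Proof.* By Theorem 3.1 it suffices to find the limits for $T_n^{(0)}$. These are known [2]; we recall the estimates, with $\beta=0$. For the median, with $m=(n+1)/2$,

$$e^{-mG(a)}\le P(T_n^{(0)}>a)\le\binom nm e^{-mG(a)}.$$

For the mean $\bar U_n$ in the first case of (b), the inequalities of Jensen and Markov give, for every $0<\lambda<b$,

$$e^{-nG(a)}\le P(\bar U_n>a)\le P\Big(\sum_i|U_i|^r>na^r\Big)\le\big(Ee^{\lambda|U_1|^r}\big)^ne^{-\lambda na^r},$$

and the expectation is finite. In the second case, symmetry and the union bound give

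$$2^{1-n}e^{-G(na)}\le P(\bar U_n>a)\le ne^{-G(a)}.$$

Take logarithms, divide by $G(a)$ and let $a\to\infty$; in the first case of (b), then let $\lambda\uparrow b$. □

The values $n$ and $1$ in (b) correct the values $1$ and $0$ printed in Corollary 3.1(ii) of [3].
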